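# Quadratic lock-in time for two alternating reinforcement learners with positive rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies Gutjahr's model of two agents who move alternately and adapt by stimulus–response–consequence learning with a fixed learning rate $\lambda$. For positive rewards, we show that play enters a deterministic limit cycle, and never leaves it again, after $O(\lambda^{-2})$ moves on average, with an exponential tail. The bound is uniform in the initial reaction probabilities. Its constants depend only on the number of actions and on the range of the rewards. The order $\lambda^{-2}$ is attained on an open set of rewards and initial probabilities, already with two actions per agent. For arbitrary nonnegative rewards, we prove that the memory matrices are constant in time in every steady state. This settles Gutjahr's conjecture on steady-state distributions, up to the unavoidable formation of mixtures.

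**Key words:** Interaction dynamics, limit cycles, lock-in time, reinforcement learning, spanning trees

## 1 Introduction

The linear reinforcement schemes of Bush and Mosteller [5] and Cross [8] are among the basic models of learning. Börgers and Sarin [4] analyzed them for iterated games with simultaneous moves. Gutjahr [10] considered agents who move in turn, each learning how to respond to the last action of the other. The actions then form a walk on a graph that keeps changing its own transition probabilities.

The general result of [10] on the limiting behavior, Proposition 2.2 there, is conditional. If all rewards are positive, and if the memory matrices have point mass distributions in a steady state ("type (a)"), then play in that steady state follows a deterministic cycle. That no other type of steady state exists is stated as a conjecture. No estimate is given for the time needed to reach a cycle.

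For positive rewards, eventual trapping can be obtained by a classical argument: from any state, there is some chance that the currently most likely responses are repeated forever. See Norman [15] for absorbing learning models, and Erhard, Franco and Reis [9] for a reinforced walk that is trapped in a circuit. In the present model, this argument guarantees a chance of $e^{-C/\lambda}$, and hence a waiting time of at most $e^{C/\lambda}$.

Exponential waiting times do occur in related models. Pemantle and Skyrms [16] proved them for discounted reinforcement processes whose mean dynamics has a suitable attractor away from the traps. For particular games with simultaneous moves, fixation and escape times were studied by simulation and linear approximation in Realpe-Gomez et al. [17]. We know of no published polynomial bound for the model of [10].

Our main result determines the worst-case order of the waiting time. For positive rewards and a fixed number of actions, it is $\lambda^{-2}$, without logarithmic factors (Theorem 3.2 and Proposition 4.1). No genericity of the rewards is required. Nor do we assume that the action sequence mixes quickly, a property that can fail when some reaction probabilities become small. Our second result is the conjecture of [10] for ergodic steady states, with zero rewards allowed (Theorem 2.2). In that case, the trapping argument is not available.

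Both results rest on an explicit measure that is subinvariant for the stochastic process at every learning rate. Several known ideas enter the proofs:

- The measure combines the volume preserved by multi-population replicator dynamics (see Hofbauer and Sigmund [11]) with the weights of the Markov chain tree theorem [1]. Spanning trees also describe stationary laws of walks with local memory [6, 14].
- Exit times of diffusions with incompressible drift are bounded independently of the drift [3, 13]. Theorem 3.2 is an analogue for a discrete and degenerate process.
- As tools, we use rotor walks [12], the averaging argument of Coulhon and Saloff-Coste [7], and the level-set iteration of De Giorgi and Stampacchia [18].

Section 2 describes the model, the measure and the steady states. Section 3 treats slow learning and contains the upper bound. Section 4 gives the matching lower bound in the two-actions case, and Section 5 concludes. The proofs are collected in the Appendix.

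## 2 The Model and its Steady States

### 2.1 Formal Description

In [10], agents 1 and 2 have $N_1$ and $N_2$ actions, memory matrices $X=(x(j,i))$ and $Y=(y(i,j))$, and nonnegative reward arrays $a(j',i,j)$ and $b(i,j,i')$. We use a common notation for both agents. Let $V$ be the disjoint union of the action sets, and let $N=|V|$. The matrices $X$ and $Y$ are the off-diagonal blocks of a stochastic matrix $p$ on $V$. The arrays $a$ and $b$ form one array $r(u,v,w)$, the reward for answering $u$ by $v$ when the next action is $w$.

A *state* is a triple $z=(u,v,p)$ with $p(u,v)>0$. Here $v$ is the current action, and $(u,v)$ is the *last edge*. In one *step*, an action $w$ is drawn with probability $p(v,w)$. The new state is $(v,w,q)$, where $q$ differs from $p$ only in row $u$:

$$q(u,\cdot)=(1-\theta)\,p(u,\cdot)+\theta\,\mathbf 1_v,\qquad \theta=\lambda\, r(u,v,w). \tag{1}$$

The symbol $\mathbf 1_v$ denotes a unit vector. We say that the step *reinforces* $(u,v)$. Two steps make one round of rules (3)–(8) in [10], and the initial round of [10] just supplies an initial state.

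As in [10], the product of $\lambda$ and the largest reward is assumed to be less than 1. After rescaling, we may therefore suppose that

$$0\le r\le 1,\qquad 0<\lambda<1 .$$

Rule (1) does not change the set of positive entries of $p$, called its *support*.

Sections 2 and 3 do not use the bipartite structure. They apply to any stochastic matrix $p$ with zero diagonal and any array $r$ on $V^3$, and hence also to more than two agents moving in turn. In the two-agent model, the triples that cannot occur are given reward 1.

We write $Z_n=(v_{n-1},v_n,p_n)$ for the state after $n$ steps, $P$ for the transition kernel, and $\mathbb P_z$, $\mathbb E_z$ for probability and expectation with initial state $z$.

### 2.2 A Subinvariant Measure

Let $G=(S,E)$ be a strongly connected directed graph without loops, where $S\subseteq V$ and $|S|\ge2$. Let $\Omega$ be the set of stochastic matrices on $S$ with support $E$. Its dimension is $D=|E|-|S|$. Omitting one entry in each row gives coordinates on $\Omega$. The resulting Lebesgue measure $dp$ does not depend on which entries are omitted. We put $p_*=\min_{f\in E}p(f)$.

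For positive edge weights $y$, let $T_u(y)$ be the sum, over all spanning trees directed towards $u$, of the product of the edge weights. *This polynomial does not involve row $u$.*

A *unicycle* is a choice of one outgoing edge at every vertex that produces exactly one cycle. We have the classical identity

$$\sum_u T_u(y)\,y(u,v)=T_v(y)\sum_w y(v,w), \tag{2}$$

because both sides equal the total weight of the unicycles whose cycle contains $v$. Define a measure $\nu$ on $E\times\Omega$ by the density

$$m(u,v,p)=\frac{T_u(p)\,p(u,v)}{\prod_{f\in E}p(f)} . \tag{3}$$

**Proposition 2.1.** For all nonnegative rewards and all $\lambda\in(0,1)$, we have $\nu P\le\nu$. (Proof in the Appendix.)

The measure $\nu$ depends neither on the rewards nor on $\lambda$. It is finite on compact sets.

### 2.3 Steady States

**Theorem 2.2.** Let the rewards be nonnegative and $\lambda\in(0,1)$. Under every stationary probability distribution of $(Z_n)$, almost surely $p_n=p_0$ for all $n$. In particular, under every ergodic stationary distribution, the memory matrices have point mass distributions. (Proof in the Appendix.)

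The Markov processes of [10] are obtained by observing $(Z_n)$ at every second step. If $\pi$ is stationary for one of them, then $(\pi+\pi P)/2$ is stationary for $P$, so the theorem applies to them as well. Conditioning on $p_0$ shows that every steady state is a mixture of steady states of type (a). Mixtures cannot be excluded, since a mixture of stationary distributions is stationary.

## 3 Slow Learning: The Lock-in Time

Let $T=\sum_uT_u$. By (2), the stationary distribution of $p$ is $T_u/T$. With $\alpha(u,v)=\sum_wp(v,w)\,r(u,v,w)$, the deterministic *counterpart process* of [10, Proposition 3.1] becomes

$$\dot p(u,v)=\frac{2T_u(p)}{T(p)}\,p(u,v)\Big[\alpha(u,v)-\sum_{v'}p(u,v')\,\alpha(u,v')\Big]. \tag{4}$$

The following continuous version of Proposition 2.1 suggests why the exponential waiting times of [16] do not arise here.

**Proposition 3.1.** The flow (4) on $\Omega$ preserves the measure $T(p)\,dp/\prod_fp(f)$. The start points of nonconstant trajectories that converge to a point of $\Omega$ form a Lebesgue null set. (Proof in the Appendix.)

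For instance, in the prisoner's dilemma of [10, Example 4.1], interior fixed points attract a whole region of identical start points. Among all pairs of start points, they attract only a null set.

We now return to the stochastic process. The *lock-in time* $\tau$ is the smallest $n\ge0$ such that $v_n,v_{n+1},\dots$ runs forever around one cycle of distinct actions. If there is no such $n$, then $\tau=\infty$.

**Theorem 3.2.** Suppose that all rewards lie in $[r_0,1]$, where $r_0>0$. There are constants $C,c>0$, depending only on $N$ and $r_0$, such that for every $\lambda\in(0,1)$, every initial state $z$ and every $n\ge0$,

$$\mathbb P_z(\tau>n)\le C\,e^{-c\lambda^2n},\qquad \mathbb E_z\tau\le C\lambda^{-2}. \tag{5}$$

(Proof in the Appendix.)

After time $\tau+1$, the rows of $p_n$ outside the cycle stay fixed, and those on the cycle converge geometrically to unit vectors. Thus the memory matrices converge almost surely. The successor relation on the cycle gives the bijections $\varphi_1,\varphi_2$ of [10, Proposition 2.2], now without any steady-state hypothesis. Some assumption on the rewards is necessary, since nothing is learned if $r\equiv0$.

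The proof does not approximate the process by (4). It uses induction on the number of responses that are still possible. A response whose probability has fallen to order $\lambda$ can be deleted at the cost of a constant factor in the probability of lock-in. To treat all other states, we prove two inequalities for the Dirichlet form of $\nu$, one near the boundary of $\Omega$ and one on sets of small measure. Together they give a maximum principle that holds at every single state.

## 4 Slow Learning: Sharpness in the Two-Actions Case

Let $N_1=N_2=2$, and consider positive rewards with

$$\begin{aligned}
&a(1,1,1)>a(1,2,1)>a(1,1,2), &&\min_j a(2,1,j)>\max_j a(2,2,j),\\
&b(1,1,1)<b(1,2,1)<b(1,1,2), &&\min_i b(2,1,i)>\max_i b(2,2,i).
\end{aligned} \tag{6}$$

After stimulus 2, both agents prefer response 1. After stimulus 1, their interests are opposed as in matching pennies. The inequalities are strict, so they persist under small changes of the rewards.

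**Proposition 4.1.** For positive rewards satisfying (6), there are $c>0$ and a nonempty open set of initial memory matrices $(X_0,Y_0)$ with positive entries such that, from every state with these matrices and for all sufficiently small $\lambda$,

$$\mathbb P_z(\tau>c\lambda^{-2})\ge 1/2 .$$

(Proof in the Appendix.)

**Example 4.1.** With $A^{(j')}=(a(j',i,j))_{i,j}$ and $B^{(i)}=(b(i,j,i'))_{j,i'}$, condition (6) holds for

$$A^{(1)}=\frac13\begin{pmatrix}3&1\\2&2\end{pmatrix},\quad B^{(1)}=\frac13\begin{pmatrix}1&3\\2&2\end{pmatrix},\quad A^{(2)}=B^{(2)}=\frac13\begin{pmatrix}2&2\\1&1\end{pmatrix}.$$

Further actions can be added with initial probability zero. Hence the order $\lambda^{-2}$ in Theorem 3.2 is optimal for all $N_1,N_2\ge2$.

## 5 Conclusions

With positive rewards, two alternating learners reach a limit cycle almost surely, and for a fixed number of actions the worst-case expected time has exact order $\lambda^{-2}$. With nonnegative rewards, the memory matrices cannot keep fluctuating in a steady state.

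Some questions remain open. Our constants grow rapidly with $N$, and we have not determined their true size. The time bound does not cover arrays with zero entries, such as those in the numerical examples of [10], although it applies once a positive constant is added to all rewards. Finally, our results do not say which cycle is selected.

## APPENDIX

**Proof of Proposition 2.1.** We prove a more general statement, which is needed for Theorem 2.2. Fix $\epsilon\in[0,1]$, and write $\hat p(f)=p(f)^{1+\epsilon}$. Let $\nu_\epsilon$ have density $T_u(\hat p)\hat p(u,v)/\prod_fp(f)$. Let $Q_\epsilon$ be the kernel that gives the transition $(u,v,p)\to(v,w,q)$ the weight

$$\frac{\hat p(v,w)}{\sum_{w'}\hat p(v,w')}\left(\frac{q(u,v)}{p(u,v)}\right)^{\epsilon}. \tag{7}$$

We claim that

$$\nu_\epsilon Q_\epsilon\le\nu_\epsilon . \tag{8}$$

The proposition is the case $\epsilon=0$.

Fix $u,v,w$, and let $d$ be the out-degree of $u$. The map $p\mapsto q$ is an affine injection of $\Omega$ into itself. It multiplies the $d-1$ entries of row $u$ other than $(u,v)$ by $1-\theta$, and its Jacobian is $(1-\theta)^{d-1}$. Hence

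$$\frac{p(u,v)\,dp}{\prod_fp(f)}=\frac{q(u,v)\,dq}{\prod_fq(f)} .$$

Only row $u$ changes. Therefore $T_u(\hat p)=T_u(\hat q)$, and, since $v\ne u$, also $p(v,\cdot)=q(v,\cdot)$. On the image of the map, the mass arriving at $(v,w,q)$ from the last edge $(u,v)$ thus has density

$$\frac{T_u(\hat q)\,\hat q(u,v)}{\prod_fq(f)}\cdot\frac{\hat q(v,w)}{\sum_{w'}\hat q(v,w')} .$$

Off the image, its density is zero. Summing over $u$ and using (2) gives (8). □

**Proof of Theorem 2.2.** By ergodic decomposition, it suffices to consider an ergodic stationary distribution $\pi$. The support of $p_n$ is conserved, so it is almost surely equal to a fixed set.

Let $S$ be the set of actions that occur with positive probability. No edge of the support leaves $S$, and every action in $S$ occurs infinitely often. So the support induces a strongly connected graph $G=(S,E)$. The rows outside $S$ are never used or changed. We discard them and regard $\pi$ as a distribution on $E\times\Omega$.

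Suppose that $p_1\ne p_0$ with positive probability. Write the first transition as $(u,v,p)\to(v,w,q)$. Since $q(u,v)\ge p(u,v)$, with equality only if $q=p$, we have

$$\gamma:=\mathbb E_\pi\min\{1,\log(q(u,v)/p(u,v))\}>0 .$$

Let $R$ be the weight (7) divided by $p(v,w)$. Then $\log R$ is bounded below by the integrable variable

$$\epsilon\min\Big\{1,\log\frac{q(u,v)}{p(u,v)}\Big\}+\epsilon\log p(v,w)-\log\sum_{w'}p(v,w')^{1+\epsilon}. \tag{9}$$

For $0<t\le1$, we have $t^\epsilon\le1+\epsilon\log t+\epsilon^2\log^2t$ and $t\log^2t\le1$. Consequently,

$$\log\sum_{w'}p(v,w')^{1+\epsilon}\le\epsilon\sum_{w'}p(v,w')\log p(v,w')+N\epsilon^2 .$$

So the mean of (9) is at least $\epsilon\gamma-N\epsilon^2$. Fix $\epsilon>0$ for which this number is positive, and call it $2\gamma'$. By the ergodic theorem, the product of the ratios $R$ over the first $n$ steps exceeds $e^{\gamma'n}$ with probability tending to 1.

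Choose $\delta>0$ with $\pi(p_*\ge\delta)\ge3/4$. With probability at least $1/2$, both $Z_0$ and $Z_n$ lie in $\{p_*\ge\delta\}$. For every large $n$, there is therefore a state $(e,p)$ in this set with

$$Q_\epsilon^n\big((e,p),\{p_*\ge\delta\}\big)\ge\tfrac14\exp(\gamma'n).$$

Consider the states $(e,p')$ with $|\log(p'(f)/p(f))|\le1/n$ for all $f\in E$. They form a set of $\nu_\epsilon$-measure at least $cn^{-D}$, with $c>0$ independent of $n$. If the same actions are applied to $p$ and $p'$, rule (1) preserves these inequalities. Corresponding weights (7) then differ by a factor of at most $\exp(6/n)$. It follows that

$$(\nu_\epsilon Q_\epsilon^n)(p_*\ge\delta/3)\ge\tfrac14\,c\,n^{-D}\exp(\gamma'n-6).$$

By (8), the left side is at most $\nu_\epsilon(p_*\ge\delta/3)<\infty$. This is a contradiction for large $n$. □

**Proof of Proposition 3.1.** Choose a successor $\bar u$ of each vertex $u$, and use the coordinates $\log(p(u,v)/p(u,\bar u))$, $v\ne\bar u$. They turn $dp/\prod_fp(f)$ into Lebesgue measure on $\mathbb R^D$. The components of the vector field become $2T_u\,[\alpha(u,v)-\alpha(u,\bar u)]/T$. They are bounded, so the flow exists for all times. After multiplication by $T$, the components belonging to row $u$ do not depend on row $u$. The multiplied field is therefore divergence-free, which proves the invariance.

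For $\delta>0$, the points whose forward trajectories stay in $\{p_*\ge\delta\}$ form a forward invariant set of finite measure. By Poincaré's recurrence theorem, almost all of them are recurrent. A recurrent point with a convergent trajectory is a fixed point. Taking the union over $\delta=1/2,1/3,\dots$ proves the second assertion. □

**Preparations for Theorem 3.2.** Until the end of the proof of that theorem, all rewards lie in $[r_0,1]$. The letters $C,c$ denote positive constants that depend only on $N$ and $r_0$ and may change from line to line.

**Lemma A.1.** Let $z=(u,v,p)$ and $z'=(u,v,p')$ be states with $p'\le(1+s\lambda)p$ entrywise, where $s\ge0$. Then $\mathbb P_{z'}(B)\le\exp(sN^2/r_0)\,\mathbb P_z(B)$ for every measurable set $B$ of action sequences.

*Proof.* Apply to both states the same finite action sequence, of positive probability under $\mathbb P_{z'}$. For each edge $f$ that it uses,

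$$p_n(f)=\Pi_n\,p(f)+\Gamma_n,\qquad p_n'(f)=\Pi_n\,p'(f)+\Gamma_n,$$

with the same coefficients $\Pi_n>0$ and $\Gamma_n\ge0$. Put $\sigma_n=\Pi_np(f)/p_n(f)\le1$. Then $p'_n(f)/p_n(f)\le1+s\lambda\sigma_n$.

A step that does not reinforce $f$ leaves $\sigma_n$ unchanged. A step that reinforces $f$ multiplies it by $(1-\theta)p_n(f)/p_{n+1}(f)\le1-r_0\lambda$. Since there are no loops, $f$ is reinforced between any two of its draws. So at the $j$th draw of $f$, we have $\sigma_n\le(1-r_0\lambda)^{j-1}$.

All draws of $f$ together thus contribute a factor of at most $\exp(s/r_0)$ to the likelihood ratio. This proves the inequality for cylinder sets, and it extends by the monotone class theorem. □

In the next three lemmas, $G$ is as in Subsection 2.2, $D\ge1$, and $\lambda\le1/6$. For a unicycle $\rho$, put $m_\rho(p)=\prod_{f\in E\setminus\rho}p(f)^{-1}$. Then $m(e,p)$ is the sum of $m_\rho(p)$ over the unicycles whose cycle contains $e$. From this and (2),

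$$1\le m\le Cp_*^{-D},\qquad m(v,w,p)\ge m(u,v,p)\,p(v,w),\qquad \nu(p_*\ge2^{-i})\le Ci^D\quad(i\ge1). \tag{10}$$

For the last bound, integrate $m_\rho$ using the entries outside $\rho$ as coordinates.

A *test function* is a bounded measurable function $g$ on $E\times\Omega$ that vanishes where $p_*<2\lambda$. Its *energy* is

$$\mathcal E(g)=\sum_{(u,v),(v,w)\in E}\int_\Omega\big(g(v,w,q)-g(u,v,p)\big)^2\,m(u,v,p)\,p(v,w)\,dp .$$

We call $m(u,v,p)\,p(v,w)$ the *conductance* of the step. Proposition 2.1 gives $\int P(g^2)\,d\nu\le\int g^2d\nu$, and hence

$$\mathcal E(g)\le2\int g\,(g-Pg)\,d\nu . \tag{11}$$

Let $\omega$ be a fixed walk of $\ell\le C/\lambda$ steps that continues the edge $e$. Write $F_\omega(e,p)$ for the state reached from $(e,p)$ along $\omega$. Each initial part of $\omega$ acts on $p$ by an affine injection with Jacobian in $[c,1]$. Suppose that, for every $p$ in a measurable set $A$, all steps of the walk have conductance at least $\phi(p)$. The Cauchy–Schwarz inequality and a change of variables in each step give

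$$\int_A\big(g(F_\omega(e,p))-g(e,p)\big)^2\phi(p)\,dp\le C\ell^2\,\mathcal E(g). \tag{12}$$

**Lemma A.2.** Let $\kappa=3^{-N}/2$. For every test function $g$ and every $\delta\in(0,1]$,

$$\int_{p_*\le\delta}g^2\,d\nu\le C\delta^{\kappa}\lambda^{-2}\mathcal E(g).$$

*Proof. Part 1: the last edge has small probability.* We show that there is a constant $x_0>0$ such that, for $e=(u,v)\in E$ and $2\lambda\le x\le x_0$,

$$\int_{p(e)\le x}g(e,p)^2\,m(e,p)\,dp\le C(x/\lambda)^2\mathcal E(g). \tag{13}$$

Fix a unicycle $\rho$ with $e$ on its cycle, and denote its edge at $w$ by $\rho_w$. Fix also an outgoing edge $H_w$ at each vertex $w$. Let

$$A=\{p:\ p_*\ge2\lambda,\ p(e)\le x,\ p(H_w)\ge1/N\text{ for all }w\}.$$

Every row has an entry of size at least $1/N$, and there are at most $C$ choices of $\rho$ and $H$. So it suffices to bound $\int_Ag(e,p)^2m_\rho(p)\,dp$.

We construct a closed walk through $e$ with large conductances. Consider pairs $(\rho',w)$, where $\rho'$ is a unicycle with $\rho'_{s}\in\{\rho_{s},H_{s}\}$ for every vertex $s$, and $w$ lies on its cycle. A *rotor move* replaces $\rho'_w$ by the other element of $\{\rho_w,H_w\}$, or keeps it if the two coincide, and then moves $w$ along the resulting edge.

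Deleting $\rho'_w$ leaves a tree directed towards $w$. So the move produces another pair of the same kind, and the edge just traversed lies on the new cycle. The move is injective, because the old vertex is the predecessor of the new one on that cycle. Hence the orbit of $(\rho,v)$ is periodic, with a period $\ell\le N2^N$. It defines a periodic walk. At the pair $(\rho',w)$, the last edge of this walk is the cycle edge of $\rho'$ entering $w$. At $(\rho,v)$, it is $e$.

Suppose that the current matrix $q$ satisfies $q(H_s)\ge1/(2N)$ for all $s$. Keeping only the term $m_{\rho'}$ of $m$, we see that the step from $(\rho',w)$ has conductance at least

$$\frac{q(\rho_w)\,q(H_w)\prod_{s\ne w}q(\rho'_s)}{\prod_fq(f)}\ \ge\ (2N)^{-N}m_\rho(q). \tag{14}$$

Now start from $z_0=(e,p)$ with $p\in A$. Follow the periodic walk *backwards*, inverting (1), to obtain states $z_{-1},z_{-2},\dots$. Stop as soon as an entry is below $2\lambda$. A backward step multiplies an entry by at most $1+2\lambda$ and lowers it by at most $\lambda$. In particular, all matrices up to and including the stop belong to $\Omega$.

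Put $k=\ell\lceil4x/(r_0\lambda)\rceil\le Cx/\lambda$. If $x_0$ is small, then during the first $k$ steps, up to the stop, no entry more than doubles and none loses more than $1/(2N)$. In each period, at least one reinforcement of $e$ is undone, which lowers the entry at $e$ by at least $r_0\lambda/2$. The other steps of the period raise it by at most $4\ell x_0\lambda$ in total, and this is at most $r_0\lambda/4$ for small $x_0$. So the stop occurs after some number $j(p)\le k$ of steps.

Since $g(z_{-j(p)})=0$,

$$g(e,p)^2\le k\sum_{j=1}^{j(p)}\big(g(z_{-j+1})-g(z_{-j})\big)^2 .$$

By (14), and because no entry has more than doubled, each step $z_{-j}\to z_{-j+1}$ has conductance at least $c\,m_\rho(p)$. For fixed $j$, the backward map is an affine injection with Jacobian at least 1. So the integral of the $j$th summand against $m_\rho(p)\,dp$, over $\{p\in A:j(p)\ge j\}$, is at most $C\mathcal E(g)$. This proves (13).

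*Part 2: small $\delta$.* Let $(e,p)$ be a state with $2\lambda\le p_*\le\delta$. Continue $e$ by a walk $f_1,\dots,f_n$, with $n\le N$, whose final edge has probability $p_*$. For some $j$,

$$p(f_j)\le\delta^{2\kappa}\prod_{i<j}p(f_i)^2 . \tag{15}$$

Otherwise, induction would give $p(f_j)>\delta^{2\kappa3^{j-1}}$ for all $j$, and so $p(f_n)>\delta$.

Fix $e$, a walk $\omega=(f_1,\dots,f_j)$ with $j\le N$, and a number $x\in\{1,\frac12,\frac14,\dots\}$. Let $A$ be the set of matrices that satisfy (15), $p_*\ge2\lambda$ and $x/2<p(f_j)\le x$. This set is empty unless $2\lambda\le x\le2\delta^{2\kappa}$. On $A$, we have $\prod_{i\le j}p(f_i)\ge cx^{3/2}$.

Because $p_*\ge2\lambda$, every entry changes along $\omega$ by a factor in $[c,C]$. By (10), all conductances along $\omega$, and also the density $m$ at its end, are therefore at least $cx^{3/2}m(e,p)$. At the end, the last edge $f_j$ has probability at most $Cx$. We have $Cx\le x_0$ provided that $\delta\le\delta_0$, for a suitable constant $\delta_0>0$. Now (12), (13) and a change of variables give

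$$x^{3/2}\int_Ag(e,p)^2m(e,p)\,dp\le C\mathcal E(g)+C(x/\lambda)^2\mathcal E(g)\le C(x/\lambda)^2\mathcal E(g).$$

Divide by $x^{3/2}$, and sum over $e$, $\omega$ and the dyadic numbers $x\le2\delta^{2\kappa}$. This proves the lemma for $\delta\le\delta_0$.

*Part 3: the remaining states.* It remains to bound the integral over $\{p_*>\delta_0\}$ by $C\lambda^{-2}\mathcal E(g)$. Since $D\ge1$, some vertex has two outgoing edges $f$ and $f'$. From $e$, walk to a simple cycle through $f$, and go around it $\lceil C/\lambda\rceil$ times, so that the probability of $f'$ falls below $\delta_0$. All entries stay above a positive constant during this walk. Hence all densities and conductances lie in $[c,C]$. Apply (12), and then Part 2 at the end point. □

Below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and scalar product of matrices.

**Lemma A.3.** There is a constant $\beta>0$ with the following property. Let $g$ be a test function, let $0<\epsilon\le1/2$, and let $B$ be a measurable set that contains $(e,p')$ whenever $g(e,p)\ne0$ and $|p'-p|\le\epsilon\lambda p_*$. Then

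$$\int g^2\,d\nu\le C\big(\epsilon^{-D}\nu(B)\big)^{\beta}\lambda^{-2}\mathcal E(g).$$

*Proof.* Put $M=\epsilon^{-D}\nu(B)$. If $M=0$, then $g=0$. By Lemma A.2 with $\delta=1$, we may assume that $M$ is smaller than any prescribed constant. Define $\delta$ by $M^{1/D}=\delta^{2N+D}$. By Lemma A.2 again, it suffices to prove

$$\int_{p_*\ge\delta}g^2\,d\nu\le C\delta\lambda^{-2}\mathcal E(g). \tag{16}$$

We may assume that $g\ne0$ somewhere on $\{p_*\ge\delta\}$. Then $B$ contains a ball of radius $\epsilon\lambda\delta$. Since $m\ge1$, this gives $M\ge c(\lambda\delta)^D$, and so $\lambda\le C\delta^{N+D}$.

*Part 1: closed walks move $p$ in all directions.* Fix $e$. Let $\mathcal W$ be the set of walks of at most $5N$ steps that continue $e$ and end with $e$. Let $\Delta_{uv}(p)$ be the matrix whose row $u$ is $\mathbf 1_v-p(u,\cdot)$ and whose other rows vanish. A walk $\omega\in\mathcal W$ maps $p$ to $p+\lambda\Xi_\omega(p)+O(\lambda^2)$, where

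$$\Xi_\omega(p)=\sum_{\text{steps }(u,v,w)\text{ of }\omega}r(u,v,w)\,\Delta_{uv}(p).$$

We claim that, if $p_*\ge\delta$ and $\xi$ is a unit tangent vector of $\Omega$, then

$$\max_{\omega\in\mathcal W}|\langle\xi,\Xi_\omega(p)\rangle|\ge c\delta^N. \tag{17}$$

Let $o(u)$ be the difference between the largest and the smallest value of $\xi$ on the edges leaving $u$. The rows of $\xi$ sum to zero, so $o(u)\ge1/N$ for some $u$. Put $t_i=N^{-1}(r_0\delta/(2N))^i$. For some $0\le i\le N-1$, none of the numbers $o(u)$ lies in $[t_{i+1},t_i)$. Call $u$ *large* if $o(u)\ge t_i$.

At each large vertex, select an edge $(u,v)$ that maximizes $\xi$. It satisfies $\langle\xi,\Delta_{uv}\rangle\ge\delta t_i$. At every other vertex, select the first edge of a shortest path to the set of large vertices. It satisfies $\langle\xi,\Delta_{uv}\rangle\ge-t_{i+1}$. The selected edges contain a cycle, and this cycle contains a large vertex. The sum of $r(u,v,w)\langle\xi,\Delta_{uv}\rangle$ over one lap is thus at least

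$$r_0\delta t_i-Nt_{i+1}=r_0\delta t_i/2\ge c\delta^N.$$

Take two walks in $\mathcal W$ that go to this cycle, make two and three laps respectively, and return in the same way. Their values of $\langle\xi,\Xi_\omega\rangle$ differ by exactly this sum. This proves (17).

Choose $\omega_1,\dots,\omega_D\in\mathcal W$ so that the vectors $\Xi_{\omega_i}(p)$ have maximal absolute determinant. By Cramer's rule, each $\Xi_\omega(p)$ is a linear combination of them with coefficients in $[-1,1]$. By (17), the matrix with these $D$ columns has smallest singular value at least $c\delta^N$. There are at most $C$ possible tuples. It therefore suffices to treat the set $A$ of matrices with $p_*\ge\delta$ for which one fixed tuple has this property.

*Part 2: averaging.* Let $k=\lceil C_1\delta^{N+D}/\lambda\rceil$, with a constant $C_1$ chosen below. Then $k\lambda\le(C_1+C)\delta^{N+D}$. For $\mathbf k\in\{0,\dots,k-1\}^D$, let $\Phi_{\mathbf k}p$ be the matrix obtained by following $\omega_1$ exactly $k_1$ times, then $\omega_2$ exactly $k_2$ times, and so on.

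All intermediate matrices are $p+O(k\lambda)$, and the linear parts of all maps involved are $I+O(k\lambda)$. Increasing $k_i$ by one therefore changes $\Phi_{\mathbf k}p$ by $\lambda\Xi_{\omega_i}(p)+O(k\lambda^2)$. For $p\in A$ and $\mathbf k\ne\mathbf k'$, we obtain

$$|\Phi_{\mathbf k}p-\Phi_{\mathbf k'}p|\ge\lambda\,|\mathbf k-\mathbf k'|\,(c\delta^N-Ck\lambda)\ge\tfrac c2\,\lambda\delta^N,$$

provided that $\delta$ is small in terms of $C_1$. Under the same proviso, all entries stay above $\delta/2$ along these walks.

Around each point $\Phi_{\mathbf k}p$ at which $g(e,\cdot)\ne0$, place a ball of radius $c'\epsilon\lambda\delta^N$. For a small constant $c'$, these balls are disjoint and lie in $B$. Their number is thus at most

$$CM(\lambda\delta^N)^{-D}=C(\delta^{N+D}/\lambda)^D,$$

where $C$ does not depend on $C_1$. Choose $C_1$ so that this is at most $k^D/2$. Then

$$g(e,p)^2\le2k^{-D}\sum_{\mathbf k}\big(g(e,\Phi_{\mathbf k}p)-g(e,p)\big)^2\qquad(p\in A).$$

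Apply (12) with $\phi=\delta/2$, and use $m\le C\delta^{-D}$ on $A$. This gives

$$\int_Ag(e,p)^2m(e,p)\,dp\le C\delta^{-D-1}k^2\mathcal E(g)\le C\delta\lambda^{-2}\mathcal E(g),$$

and (16) follows. □

**Lemma A.4.** For $\eta\in(0,1)$ and $L\ge1$, there is $\gamma=\gamma(N,r_0,\eta,L)\in(0,1)$ with the following property. Let $\psi$ be a nonnegative test function such that

(i) $\psi\le P\psi+\gamma\lambda^2$;

(ii) $|\psi(e,p')-\psi(e,p)|\le L\epsilon$ whenever $0<\epsilon\le1/2$ and $|p'-p|\le\epsilon\lambda p_*$.

Then $\psi\le\eta$ everywhere.

*Proof.* Put $t_j=\eta(1-2^{-j})$, $g_j=(\psi-t_j)^+$ and $M_j=\nu(\psi>t_j)<\infty$. Each $g_j$ is a test function that satisfies (i). By (11),

$$\mathcal E(g_j)\le2\gamma\lambda^2\int g_j\,d\nu. \tag{18}$$

Apply the Cauchy–Schwarz inequality on each set $\{2^{-i-1}<p_*\le2^{-i}\}$. Lemma A.2 and (10) give

$$\int g_0\,d\nu\le C\lambda^{-1}\mathcal E(g_0)^{1/2}\sum_{i\ge0}(i+1)^{D/2}\,2^{-i\kappa/2}.$$

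The series converges. Together with (18), this yields $\int g_0\,d\nu\le C\gamma$. Hence $M_1\le C\gamma/\eta$.

For $j\ge2$, condition (ii) allows us to apply Lemma A.3 to $g_j$, with $B=\{\psi>t_{j-1}\}$ and $\epsilon=\eta2^{-j}/L$. Writing $\|\cdot\|$ for the norm of $L^2(\nu)$, we get from (18)

$$\|g_j\|^2\le C(\epsilon^{-D}M_{j-1})^\beta\,\|g_j\|\,M_j^{1/2}.$$

Also $M_{j+1}\le(2^{j+1}/\eta)^2\|g_j\|^2$ and $M_j\le M_{j-1}$. Consequently,

$$M_{j+1}\le\Lambda^jM_{j-1}^{1+2\beta}\qquad(j\ge2),$$

where $\Lambda>1$ depends only on $N,r_0,\eta,L$.

Choose $\gamma$ so small that $M_1^{2\beta}\le\Lambda^{-2-1/\beta}$. Induction then gives $M_{2i+1}\le M_1\Lambda^{-i/\beta}$ for all $i\ge0$. So $\nu(\psi>\eta)=0$. By (ii), the set $\{\psi>\eta\}$ is open, and it is therefore empty. □

**Proof of Theorem 3.2.** We first show that there are constants $K$ and $c_0>0$ such that, for all states $z$ and all $\lambda\in(0,1)$,

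$$\mathbb P_z\big(\tau\le\lceil K\lambda^{-2}\rceil\big)\ge c_0. \tag{19}$$

*Part 1: $\lambda>1/6$.* Here the classical argument suffices. Prescribe that each action, at its first occurrence from time 0 on, is answered by a currently most likely response, and by the same response ever after. At the $j$th occurrence, the prescribed response has probability at least $1-(1-1/N)(1-r_0/6)^{j-1}$. The product of these bounds over all $j$ and all actions is a positive constant. On the prescribed sequence, $\tau\le N$.

*Part 2: $\lambda\le1/6$.* Put $h_n(z)=\mathbb E_z\min\{1,\tau/n\}$. Deleting the first action lowers $\tau$ by at most 1, so

$$h_n\le Ph_n+1/n. \tag{20}$$

Let $d(z)$ be the number of edges of the support that can be reached from the current action. This number cannot increase in a step. We prove by induction on $d$ that there are constants $K_d$ and $c_d\in(0,1)$ with

$$h_n(z)\le1-c_d\qquad\text{whenever } d(z)\le d\text{ and } n\ge K_d\lambda^{-2}. \tag{21}$$

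The case $d=N^2$ gives (19), because $\mathbb P_z(\tau<n)\ge1-h_n(z)$. For $d\le1$, there are no such states.

Assume (21) for $d-1$, and define $\eta$ by $4\eta=c_{d-1}\exp(-6N^2/r_0)$. Let $n\ge K_{d-1}\lambda^{-2}$ and $n\ge1/\eta$. Consider states with $d(z)\le d$.

Suppose that a reachable edge $f$, different from the last edge, has probability at most $3\lambda$. Delete $f$ and renormalize its row. This gives a state $z'$ with $d(z')\le d-1$ and $p'\le(1+6\lambda)p$. By Lemma A.1,

$$1-h_n(z)\ge\exp(-6N^2/r_0)\,(1-h_n(z'))\ge4\eta .$$

Suppose next that the last edge is reachable and has probability below $2\lambda$. After one step, it has probability below $3\lambda$ and is no longer the last edge. Either it is still reachable, or the number of reachable edges has dropped. In both cases $h_n(Z_1)\le1-4\eta$. Using (20), we conclude that

$$h_n(z)\le1-3\eta\quad\text{if } d(z)<d,\text{ or if a reachable edge has probability below }2\lambda. \tag{22}$$

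Now let $z=(u,v,p)$ be a state with $d(z)\le d$ for which $u$ and $v$ belong to the same strongly connected component $S_0$ of the support. Form a graph $G$ from all support edges that start in $S_0$. Give each of their end points outside $S_0$ a single artificial edge to $v$. Then $G$ is strongly connected and has no loops. If $D=0$, then $G$ is a cycle with vertex set $S_0$, and $h_n(z)=0$.

If $D\ge1$, define a function $\psi$ on the states $(e,p')$ of $G$ as follows. If both ends of $e$ lie in $S_0$, complete the rows of $p'$ in $S_0$ by the original rows of $p$ outside $S_0$. Evaluate $h_n$ at the resulting state, and put

$$\psi=(h_n-1+3\eta)^+ .$$

For all other edges $e$, put $\psi=0$. We check the assumptions of Lemma A.4.

- The artificial edges have probability 1, and all other edges of $G$ are reachable. So $\psi$ is a test function by (22).
- If both ends of $e$ lie in $S_0$, the original process and the process on $G$ make the same step. If that step leaves $S_0$, the number of reachable edges drops, and $(h_n-1+3\eta)^+$ vanishes at the new state by (22). Hence (20) gives $\psi\le P\psi+1/n$. For the other edges $e$, this inequality is trivial.
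- If $|p''-p'|\le\epsilon\lambda p'_*$ with $\epsilon\le1/2$, each of the two matrices is at most $1+2\epsilon\lambda$ times the other. By Lemma A.1, the values of $h_n$ differ by at most $\exp(2\epsilon N^2/r_0)-1\le L\epsilon$, where $L=L(N,r_0)$.

Take $\gamma$ from Lemma A.4, and require also $n\ge\gamma^{-1}\lambda^{-2}$. Then $\psi\le\eta$, and so $h_n(z)\le1-2\eta$.

Finally, let $z$ be any state with $d(z)\le d$. After one step, either the last edge lies inside a strongly connected component, or the number of reachable edges has dropped. So $h_n(Z_1)\le1-2\eta$, and (20) gives $h_n(z)\le1-\eta$. This proves (21) with $c_d=\eta$, and hence (19).

*Part 3: the exponential tail.* Since $\tau$ is not a stopping time, we restart the process when an attempt at lock-in is seen to fail. Put $n_0=\lceil K\lambda^{-2}\rceil$. Inequality (19) remains true when $K$ is increased, and we assume $K\ge N$.

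Let $\zeta$ be the first time $n>n_0$ at which $v_{n_0},\dots,v_n$ is not the beginning of a sequence that runs around a cycle of distinct actions. This is a stopping time, and $\{\zeta=\infty\}=\{\tau\le n_0\}$.

Suppose that $\zeta>n_0+t$, where $t\ge N$. Then the cycle is determined. At time $n_0+t$, the last $\lfloor t/N\rfloor$ updates of the current row have all reinforced its cycle edge. Therefore

$$\mathbb P_z(\zeta=n_0+t+1)\le(1-r_0\lambda)^{\lfloor t/N\rfloor}.$$

For $0<s\le r_0\lambda/(6N)$, it follows that

$$\begin{aligned}
\mathbb E_z[e^{s\zeta};\zeta<\infty]&\le(1-c_0)e^{2sn_0}+\sum_{t\ge n_0}e^{3st}e^{-r_0\lambda(t/N-1)}\\
&\le(1-c_0)e^{2sn_0}+C\lambda^{-1}e^{-r_0K/(2N\lambda)}.
\end{aligned}$$

The last term is at most $C/K$. Choose $K$ large, and then $s=c\lambda^2$ with $c$ small. The right side is then at most $1-c_0/2$, for every $z$.

Let $\zeta_0=0$, and let $\zeta_1,\zeta_2,\dots$ be the successive failure times obtained by restarting after each failure. By the strong Markov property, $\mathbb E_z[e^{s\zeta_i};\zeta_i<\infty]\le(1-c_0/2)^i$. Almost surely there is a last finite $\zeta_i$, and for it $\tau\le\zeta_i+n_0$. Hence

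$$\mathbb E_ze^{s\tau}\le e^{sn_0}\sum_{i\ge0}(1-c_0/2)^i\le C .$$

Both assertions in (5) follow. □

**Proof of Proposition 4.1.** In this proof, constants may depend on the rewards. Write $x=x(1,1)$, $y=y(1,1)$ and $s=x(2,2)+y(2,2)$. Put

$$\begin{aligned}
A&=a(1,1,1)-a(1,1,2), & \bar y&=(a(1,2,1)-a(1,1,2))/A,\\
B&=b(1,1,2)-b(1,1,1), & \bar x&=(b(1,1,2)-b(1,2,1))/B .
\end{aligned}$$

By (6), $A,B>0$ and $\bar x,\bar y\in(0,1)$. On the face $s=0$, the stationary probabilities of action 1 are $x/(x+y-xy)$ for agent 1 and $y/(x+y-xy)$ for agent 2. So on this face, (4) reads

$$\dot x=\frac{xy}{x+y-xy}\,(1-x)\,A\,(y-\bar y),\qquad \dot y=-\frac{xy}{x+y-xy}\,(1-y)\,B\,(x-\bar x).$$

These equations have the first integral

$$H(x,y)=B\int_{\bar x}^x\frac{t-\bar x}{1-t}\,dt+A\int_{\bar y}^y\frac{t-\bar y}{1-t}\,dt .$$

Let $\bar p$ be the matrix with $x=\bar x$, $y=\bar y$ and $s=0$. It is irreducible. Choose a small compact box $U$ that is a neighborhood of $\bar p$ in the space $[0,1]^4$ of memory matrices. On $U$, all matrices are irreducible, and $|\dot H|\le Cs$. The right-hand conditions in (6) give $\dot s\le-cs$ there. For a large constant $C_2$, the function $L=H+C_2s$ therefore satisfies $\dot L\le0$ on $U$. It is nonnegative and vanishes only at $\bar p$.

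We transfer this to the stochastic process by the standard Poisson equation method (see [2]). For fixed $p\in U$, the last edge performs a Markov chain on the eight alternating pairs of actions. Its kernel $P_p$ has a single recurrent class. With $\Delta_{uv}$ as in Lemma A.3, put

$$\varphi(u,v,p)=\alpha(u,v)\,\langle\nabla L(p),\Delta_{uv}(p)\rangle .$$

By (4), the stationary mean of $\varphi$ is $\bar\varphi=\dot L/2\le0$. Let $\Pi_p$ be the matrix whose rows equal the stationary distribution of $P_p$. Then $\chi=(I-P_p+\Pi_p)^{-1}(\varphi-\bar\varphi)$ is smooth in $p\in U$ and solves $\chi-P_p\chi=\varphi-\bar\varphi$. For states whose possible successors all have matrices in $U$, Taylor's formula gives

$$P(L+\lambda\chi)-(L+\lambda\chi)=\lambda\bar\varphi+O(\lambda^2)\le C\lambda^2 .$$

Choose $l>0$ so small that $\{p\in U:L(p)\le l\}$ has positive distance from $[0,1]^4\setminus U$. Start at $p_0\in U$ with $L(p_0)<l/4$. These matrices include a nonempty open set on which all entries of $X_0$ and $Y_0$ are positive.

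Let $\sigma$ be the first time at which $L(p_n)\ge l$. For small $\lambda$, the process stays in $U$ up to and including time $\sigma$. Optional stopping gives

$$l\,\mathbb P_z(\sigma\le2n)\le L(p_0)+C\lambda+C\lambda^2n .$$

With $n=\lceil c\lambda^{-2}\rceil$, and $c$ and $\lambda$ small, we obtain $\mathbb P_z(\sigma\le2n)\le1/2$.

Every cycle contains an edge whose probability is bounded away from 1 on $U$. Indeed, the only edges of probability 1 at $\bar p$ lead from action 2 of one agent to action 1 of the other, and they form no cycle. If $\tau\le n$, then at time $2n$ every edge of the limit cycle has probability at least $1-Ce^{-c'\lambda n}$, for some $c'>0$. This tends to 1 as $\lambda\to0$. For small $\lambda$, the event $\tau\le n$ thus implies $\sigma\le2n$. Hence $\mathbb P_z(\tau>n)\ge1/2$. □
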